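# Optimal Rates for Learning the Spectrum of the Second-Moment Matrix of a Smooth Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth function of $n$ variables whose gradient is bounded by $L$, and let $\mu$ be a probability measure with a density. The eigenvalues of $\Sigma_\mu=\int\nabla f\,\nabla f^\top d\mu$ decide whether $f$ has an active subspace. We determine, up to logarithmic factors, how accurately they can be learned from $N$ evaluations of $f$. For all $n$ and $N$, and in every symmetric norm, the optimal error is $L^2\|\mathbf 1_k\|/\sqrt N$, where $\mathbf 1_k$ consists of $k=\min(n,\lceil\sqrt N\rceil)$ ones. In particular, the optimal Frobenius error up to rotation is $L^2\min(N^{-1/4},\sqrt{n/N})$. The lower bound holds against all adaptive algorithms. Its proof complexifies the answers to the queries, which turns the likelihood ratio into an average of determinants that are holomorphic martingales. The upper bound comes from a nonadaptive algorithm that learns eigenvalues to relative accuracy at a cost independent of $n$.

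## 1. Introduction

A function of many variables is cheap to approximate when it varies mostly along a few directions. One would like to know whether this is the case before paying for an approximation. Let $\mathbb D\subseteq\mathbb R^n$ be open, let $\mu$ be a probability measure on $\mathbb D$, and let $f:\mathbb D\to\mathbb R$ be smooth with $\|\nabla f\|\le L$. The standard diagnostic is the spectrum $\lambda=(\lambda_1\ge\dots\ge\lambda_n)$ of the *second-moment matrix*

$$\Sigma_\mu:=\int_{\mathbb D}\nabla f(x)\nabla f(x)^\top\mu(dx).$$

Its $r$ leading eigenvectors span an *active subspace*, and $r$ is chosen by inspecting the eigenvalues. For standard Gaussian $\mu$, the tail $T_r:=\sum_{j>r}\lambda_j$ bounds the mean squared error of the best ridge approximation on that subspace [4, 28].

Eftekhari, Wakin, Li and Constantine [8] studied how much is lost when gradients are replaced by function values. From $N$ values, their estimator of $\Sigma_\mu$ has Frobenius error about $L^2n/\sqrt N$, plus a bias. By comparison, $N$ gradients give $L^2/\sqrt N$. They proposed reading the spectrum off their estimate and left sharper bounds open. We pursue the following goal.

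> **Objective:** *Find the smallest error with which any algorithm, adaptive or not, can learn the spectrum of $\Sigma_\mu$ from $N$ evaluations of $f$.*

Theorem 3.3 gives the answer in every symmetric norm. Up to powers of $\log N$, its main cases are as follows.

| Target | Optimal error divided by $L^2$ |
|---|---|
| $\lambda$ in $\ell_\infty$ (spectral norm up to rotation) | $N^{-1/2}$ |
| $\lambda$ in $\ell_2$ (Frobenius norm up to rotation) | $\min(N^{-1/4},\sqrt{n/N})$ |
| $\lambda$ in $\ell_1$ (trace norm up to rotation) | $\min(1,n/\sqrt N)$ |
| the number $T_r$, for $r\le\min(n,\sqrt N)/\log^6N$ | $r/\sqrt N$ |

### 1.1. Approach

In [8], every center receives its own random directions. Our design shares directions between centers. A *site* is a pair $z=(x,u)$, where $x\sim\mu$ and $u$ is independent of $x$ and uniform on the sphere of radius $\sqrt n$. For a small step $h_x$, define

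$$\partial(x,u):=\frac{f(x+h_xu)-f(x)}{h_x},\qquad K(z,z'):=\partial(x,u')+\partial(x',u).$$

As the step tends to zero, the nonzero eigenvalues of the kernel $K$ tend to $\pm\sqrt{\lambda_j}$.

A *batch* $Z=(z_1,\dots,z_m)$ consists of $m$ independent sites. For a kernel $K$ and a function $\Phi$ whose values are row vectors, write

$$K_{ZZ'}:=\tfrac1m[K(z_i,z'_j)]_{i,j},\qquad K_{\cdot Z}(z):=\tfrac1{\sqrt m}[K(z,z_j)]_j,\qquad \Phi_Z:=\tfrac1{\sqrt m}[\Phi(z_i)]_i .$$

Algorithm 1 uses one batch to remove the large part of $K$. It then accounts for the remainder through short chains of fresh batches.

---

**Algorithm 1**, for estimating the eigenvalues of $\Sigma_\mu$ above a level $\alpha$

**Input:** A sampler for $\mu$, an oracle for $f$, a level $\alpha>0$, an accuracy $\delta\in(0,1]$, and integers $m,S$.

**Output:** Estimates $\hat\lambda_1,\dots,\hat\lambda_n$.

**Body:**

1. Draw a batch $A$. Let the diagonal matrix $\Lambda$ hold the eigenvalues of $K_{AA}$ of modulus greater than $c_*\sqrt\alpha$, where $c_*$ is a universal constant. Let $V$ hold the corresponding orthonormal eigenvectors. Define
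$$\Phi:=K_{\cdot A}V\Lambda^{-1},\qquad R(z,z'):=K(z,z')-\Phi(z)\Lambda\Phi(z')^\top .$$
2. For $0\le p\le\log_2S$, let $\hat F_p$ be the symmetric part of the average of $\lceil2^{-p}S\rceil$ independent copies of
$$\Phi_{Z_0}^\top R_{Z_0Z_1}R_{Z_1Z_2}\cdots R_{Z_{p-1}Z_p}\Phi_{Z_p},\tag{1}$$
where $Z_0,\dots,Z_p$ are fresh batches. Put $\hat F(s):=\sum_ps^{-p-1}\hat F_p$.
3. For each $j$, scan $s=\sqrt\alpha\,(1+\delta/20)^i$ for $i=0,1,\dots$. Stop as soon as $\hat F(s)$ is not positive definite or $\Lambda-\hat F(s)^{-1}$ has fewer than $j$ positive eigenvalues. Return $\hat\lambda_j:=s^2$.

---

For the lower bound, we encode a random matrix in $f$, so that one evaluation reveals at most one linear measurement of one row. We plant many spikes in this matrix. Their strengths are drawn from one of two laws that share about $\log N$ moments. The main step shows that the acceptance probability of *any* adaptive algorithm is close to a polynomial of degree about $\log N$ in the strength of each spike. The two laws are therefore indistinguishable.

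### 1.2. Contribution and Organization

The main contribution is the lower bound in Theorem 3.2. It shows that detecting a simultaneous shift of many eigenvalues is essentially as hard as detecting the same shift of one, however the queries are chosen. The second contribution is the relative error guarantee in Theorem 3.1. Together they give the optimal rates. No low rank, sparsity or spectral gap is assumed.

Section 2 fixes the model, Section 3 states the results, and Section 4 discusses earlier work. The proofs are in Section 5, with technical lemmas deferred to the appendices.

## 2. Problem Statement and Approach

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and trace norms. The transpose $\top$ never includes conjugation, and $\dagger$ is the conjugate transpose. The symbols $c$, $C$ and $\lesssim$ involve only universal constants.

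As in [8], $f$ is twice differentiable, its values are exact, and

$$\sup_{\mathbb D}\|\nabla f\|\le L,\qquad \sup_{\mathbb D}\|\nabla^2f\|\le H<\infty.\tag{2}$$

An *algorithm* knows $\mathbb D,\mu,L,H$. It may be randomized, and it evaluates $f$ at no more than $N$ adaptively chosen points of $\mathbb D$.

A norm $\|\cdot\|_\bullet$ on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such norms correspond to the unitarily invariant matrix norms. We write $\mathbf 1_k$ for the vector with $k$ ones followed by zeros.

Let $\mathcal R_N(\bullet)$ be the infimum of the numbers $\eta$ with the following property: for every $H<\infty$, some algorithm achieves $\|\hat\lambda-\lambda\|_\bullet\le\eta$ with probability at least $2/3$ for every $f$ satisfying (2). Define $\mathcal R_N(T_r)$ in the same way for the error $|\hat T_r-T_r|$.

In Algorithm 1, we fix a radius $\epsilon>0$ and take $h_x:=\min\{\epsilon,\operatorname{dist}(x,\mathbb D^c)/2\}/\sqrt n$. By Taylor's theorem,

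$$|K(z,z')-K^\circ(z,z')|\le\epsilon H\sqrt n,\qquad K^\circ(z,z'):=\langle\nabla f(x),u'\rangle+\langle\nabla f(x'),u\rangle.\tag{3}$$

Let $\pi$ be the law of a site. We identify a kernel with its integral operator on $L^2(\pi)$, and a row function $\Phi$ with the map $c\mapsto\Phi c\in L^2(\pi)$. Then $\Phi^\top\Phi=\mathbb E\,\Phi_Z^\top\Phi_Z$. Jensen's inequality, applied to each argument in turn in the case of a kernel, gives

$$\|\Phi\|^4\le\mathbb E\|\Phi_Z\|^4,\qquad\|R\|^4\le\mathbb E\|R_{ZZ'}\|^4\tag{4}$$

for independent batches $Z,Z'$.

Let $o_j$ be orthonormal eigenvectors of $\Sigma_\mu$. For $\lambda_j>0$, put $\phi_j(z):=\langle\nabla f(x),o_j\rangle/\sqrt{\lambda_j}$ and $\psi_j(z):=\langle u,o_j\rangle$. These functions are jointly orthonormal, because $\mathbb Eu=0$ and $\mathbb Euu^\top=I$. Moreover

$$K^\circ=\sum_j\sqrt{\lambda_j}\,(\phi_j\otimes\psi_j+\psi_j\otimes\phi_j),\tag{5}$$

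so the nonzero eigenvalues of $K^\circ$ are $\pm\sqrt{\lambda_j}$.

## 3. Theoretical Guarantees

### 3.1. Performance of Algorithm 1

The cost of the algorithm depends on the effective dimension

$$d_\alpha:=\max\Big\{1,\ \sup_{x\in\mathbb D}\nabla f(x)^\top(\Sigma_\mu+\alpha I)^{-1}\nabla f(x)\Big\}\le\max\{1,L^2/\alpha\}.$$

**Theorem 3.1 (Relative accuracy).** *Let $\mu$ be arbitrary, let $f$ satisfy (2), and let $d\ge d_\alpha$. Take $m=\lceil Cd\log(2d)\rceil$, $S=\lceil C\delta^{-2}\log(2m)\rceil$, and $\epsilon$ with $\epsilon H\sqrt n\le c\,\delta\sqrt\alpha$. Then Algorithm 1 makes $O(d^2\delta^{-2}\log^3(2d))$ nonadaptive evaluations. With probability at least $0.9$,*

$$\big|\hat\lambda_j-\max(\lambda_j,\alpha)\big|\le\delta\max(\lambda_j,\alpha)\qquad\text{for all }j.$$

**Remark 1 (Discussion).** The dimension $n$ and the Hessian bound $H$ affect only the radius $\epsilon$. The local isotropy assumption of [8] is not needed, because the directions are not drawn from $\mu$. When $d_\alpha$ grows slowly as $\alpha\to0$, the theorem resolves eigenvalues that are many orders of magnitude below $\lambda_1$.

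### 3.2. Limits of All Algorithms

From now on, $N\ge3$, $\ell:=\log N$, and $k:=\min(n,\lceil\sqrt N\rceil)$.

**Theorem 3.2 (Indistinguishable spectra).** *Let $\mu$ have a density, let $N\ge C$, and let $r$ be an integer with $\ell^{12}\le r\le k/\ell^6$. There are numbers $H,\theta,\vartheta$, a gap $\eta\gtrsim L^2/(\ell^8\sqrt N)$, and two random smooth functions $f^+,f^-$ with the following properties.*

1. *With probability at least $0.9$, the function $f^+$ satisfies (2), $|\operatorname{tr}\Sigma_\mu-\vartheta|\le r\eta/4$, and $\lambda_r\ge\theta+\eta$.*
2. *With probability at least $0.9$, the function $f^-$ satisfies (2), $|\operatorname{tr}\Sigma_\mu-\vartheta|\le r\eta/4$, and $\lambda_1\le\theta$.*
3. *For every algorithm that makes $N$ evaluations and then accepts or rejects, the acceptance probabilities on $f^+$ and $f^-$ differ by $O(1/N)$.*

**Remark 2 (Discussion).** In the construction, $\theta\asymp L^2/d$ for an integer $d\asymp r\ell^5$, so $d_\theta\lesssim d$. The relative gap $\delta=\eta/\theta$ satisfies $N\asymp d^2/(\delta^2\ell^{16})$. Hence the cost in Theorem 3.1 is also optimal up to logarithmic factors.

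For a prescribed $\mu$, the number $H$ in the construction grows with $N$. If one may choose $\mu$ to be uniform on a union of disjoint balls, the proof works with $H=0$; see Appendix C. So a Hessian bound cannot improve the rates uniformly in $\mu$.

### 3.3. Optimal Rates

**Theorem 3.3 (Optimal rates).** *Let $\mu$ have a density. For every symmetric norm,*

$$\ell^{-18}\,\frac{L^2\|\mathbf 1_k\|_\bullet}{\sqrt N}\ \lesssim\ \mathcal R_N(\bullet)\ \lesssim\ \ell^{5/2}\,\frac{L^2\|\mathbf 1_k\|_\bullet}{\sqrt N}.$$

*For $1\le r\le k/\ell^6$,*

$$\ell^{-24}\,\frac{L^2r}{\sqrt N}\ \lesssim\ \mathcal R_N(T_r)\ \lesssim\ \ell^{5/2}\,\frac{L^2r}{\sqrt N}.$$

*One nonadaptive algorithm attains all the upper bounds, for every $\mu$ and every $r\ge1$.*

**Remark 3 (Values versus gradients).** In $\ell_\infty$, a value is nearly as useful as a gradient, since the rate $N^{-1/2}$ cannot be beaten even with gradients (Section 5.4). In the Frobenius norm used in [8], the loss is quadratic for $N\le n^2$, even though the eigenvectors are not requested. For $N\ge n^2$, ordinary finite differences at $N/(n+1)$ centers achieve $\sqrt{n/N}$, and no algorithm does substantially better.

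**Remark 4 (Possible improvements).** We have not optimized the powers of $\ell$. Algorithm 1 does not produce eigenvectors, and noisy evaluations are not covered.

## 4. Related Work

Guarantees for active subspaces computed from gradient samples appear in [6, 11]. The sketches of [5, 8] use independent directions at each center, while [9] uses shared directions to recover exact ridge functions. These three works aim to recover the subspace itself. De, Mossel and Neeman [7] observed that inner products of smoothed gradients can be estimated at a cost independent of $n$. They used this to test for ridge structure under the Gaussian measure.

The closest algorithms approximate the eigenvalues of a matrix from a sketch [1, 21] or from a random submatrix [2, 16, 22]. For general symmetric matrices, the best of these use about $\eta^{-4}$ measurements for normalized additive error $\eta$. Applied to an array of directional derivatives, this gives the rate $N^{-1/4}$ in $\ell_\infty$. Given the entries of a positive semidefinite matrix, [22] obtains about $\eta^{-3}$. Our division of the budget between scales follows an observation in [21, 22]: large eigenvalues need more relative accuracy, but there are fewer of them.

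Algorithm 1 combines three classical tools. They are Nyström approximation [26], Monte Carlo summation of a Neumann series after removing a main part [10], and the Birman–Schwinger principle. Unbiased estimates of spectral moments are also the basis of [13].

The sketching lower bounds of [15, 21] concern nonadaptive measurements. Adaptive lower bounds are known for matrix–vector products [20], for the number of rounds in matrix sensing [12], and for finding principal directions from few measurements per sample [3, 19]. We know of no earlier bound of the type in Theorem 3.2, where many eigenvalues move together and rows may be revisited with arbitrary adaptive measurements.

Priors with matching moments are standard in functional estimation [14, 27]. Onatski, Moreira and Hallin [17] related the likelihood of a weak spike to a determinant when the whole matrix is observed. Our spikes are strong enough to be visible in the whole matrix, so their invisibility has to come from the query budget. Truncated likelihoods are used for adaptive algorithms in [20]. Adding imaginary Gaussian noise is the classical way to represent Hermite polynomials. The new step is to apply it to an adaptive transcript and to control the resulting holomorphic martingale.

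## 5. Theory

### 5.1. Proof of Theorem 3.1

We first show that step 1 leaves a small remainder. We then show that step 2 estimates a compressed resolvent of this remainder, from which step 3 counts eigenvalues. The first part is the following lemma, proved in Appendix B.

**Lemma 5.1.** *There are universal constants $C_1,C_2\ge1$ with the following property. Let $\tau>0$, $\bar d\ge d_{\tau^2}$, $m\ge C\bar d\log(2\bar d)$ and $\epsilon H\sqrt n\le\tau$. Run step 1 with threshold $C_1\tau$. With probability at least $0.95$ over $A$,*

$$\Phi^\top\Phi\succeq I/4,\qquad\mathbb E_Z\|\Phi_Z\|^4\le C_2^4,\qquad\mathbb E_{Z,Z'}\|R_{ZZ'}\|^4\le(C_2\tau)^4.$$

Set $\tau:=\sqrt\alpha/(4C_2)$, $c_*:=C_1/(4C_2)$ and $\delta':=\delta/20$. The lemma applies, because $d_{\tau^2}\le16C_2^2d_\alpha$. Condition on a batch $A$ for which its conclusion holds. By (4), $\|R\|\le\sqrt\alpha/4$. For $s\ge\sqrt\alpha/2$, define

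$$F(s):=\Phi^\top(s-R)^{-1}\Phi=\sum_{p\ge0}s^{-p-1}F_p,\qquad F_p:=\Phi^\top R^p\Phi.$$

The product (1) has mean $F_p$. Its factors in even positions are independent, and so are its factors in odd positions. By the Cauchy–Schwarz inequality, its squared norm therefore has mean $\lesssim(C_2\tau)^{2p}$. Inequality (11) of Appendix A gives

$$\mathbb E\|\hat F_p-F_p\|\lesssim(C_2\tau)^p\sqrt{2^p\log(2m)/S}.$$

Summing over $p$ and adding the omitted terms of the series, we obtain

$$\mathbb E\sup_{s\ge\sqrt\alpha}s\|\hat F(s)-F(s)\|\lesssim\sqrt{\log(2m)/S}+S^{-2}.$$

By Markov's inequality, the supremum is at most $\delta'/18$ with probability at least $0.95$.

For $s'>s\ge\sqrt\alpha/2$, we have

$$F(s)-F(s')=(s'-s)\,\Phi^\top(s-R)^{-1}(s'-R)^{-1}\Phi\succeq\frac{s'-s}{9ss'}I.$$

Consequently, for all $s\ge\sqrt\alpha$,

$$0\prec F((1+\delta')s)\preceq\hat F(s)\preceq F(s/(1+\delta')).\tag{6}$$

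Let $\mathcal N(s)$ be the number of eigenvalues of $K$ greater than $s$. Write $K-s=\Phi\Lambda\Phi^\top-(s-R)$ and multiply on both sides by $(s-R)^{-1/2}$. This shows that $\mathcal N(s)$ is the number of eigenvalues of $F(s)^{1/2}\Lambda F(s)^{1/2}$ greater than $1$. Equivalently, it is the number of positive eigenvalues of $\Lambda-F(s)^{-1}$. By (6), the count in step 3 lies between $\mathcal N((1+\delta')s)$ and $\mathcal N(s/(1+\delta'))$.

Let $\kappa_j$ be the $j$th largest positive eigenvalue of $K$, or zero if there is none. It follows that $\hat\lambda_j^{1/2}$ is within a factor $(1+\delta')^2$ of $\max(\kappa_j,\sqrt\alpha)$. By (3), (5) and Weyl's inequality, $|\kappa_j-\sqrt{\lambda_j}|\le\delta'\sqrt\alpha/4$. Hence $\hat\lambda_j$ is within a factor $(1+\delta')^6\le1+\delta$ of $\max(\lambda_j,\alpha)$.

One copy of (1) needs $K$ only between consecutive batches and between each batch and $A$. This takes $O((p+1)m^2)$ evaluations, at points that do not depend on $f$. The total is $O(Sm^2)$. ∎

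### 5.2. Proof of Theorem 3.2

A *probe* of a matrix $G\in\mathbb R^{M\times d}$ with rows $g_i$ returns $\langle g_i,w\rangle$, for a chosen index $i$ and vector $w$. The next lemma, proved in Appendix C, reduces evaluations to probes. Matrices of size $d$ are padded with zeros to size $n$.

**Lemma 5.2.** *Let $\mu$ have a density, let $d\le n$ and $\iota>0$, and fix two laws for $G$. There are $H<\infty$ and a map $G\mapsto f_G\in C^\infty(\mathbb R^n)$ such that:*

- *each value of $f_G$ can be computed from one probe of $G$;*
- *$f_G$ satisfies (2) whenever $\max_i\|g_i\|\le L/2$;*
- *under either law, $\|\Sigma_\mu-G^\top G/(2M)\|\le\iota$ with probability at least $0.99$.*

The core of the argument concerns a single spike. It is proved in Section 5.3.

**Proposition 5.3.** *Let $B\ge1$ and $\rho:=c_0B^{-6}\ell^{-4}$, where $c_0$ is a small universal constant. Suppose that $1/\rho\le d\le\sqrt N$, and let $M:=\lceil N/(\rho d)\rceil$. For $\beta\in[0,B]$, put*

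$$G=G_0+\sqrt a\,sv^\top,\qquad a:=\beta/\sqrt{Md},\tag{7}$$

*where $G_0\in\mathbb R^{M\times d}$, $s\in\mathbb R^M$ and $v\in\mathbb R^d$ are independent and standard Gaussian. Let $p(\beta)$ be the acceptance probability of a deterministic algorithm that makes $N$ adaptive probes of $G$. Then there is a holomorphic function $h$ on the disc $|\beta|\le2B$ with $|h|\le2$ and*

$$|p(\beta)-h(\beta)|\lesssim N^{-2}\qquad\text{for all }\beta\in[0,B].$$

**The two laws.** Put

$$q:=\lceil2\log_2N\rceil,\qquad B:=C_3q^2,\qquad J:=2qr,\qquad d:=B^2J,$$

where the integer $C_3$ is chosen below. Then $d\asymp r\ell^5$ and $\rho\asymp\ell^{-16}$. For large $N$, this gives $1/\rho\le d\le\min(n,\sqrt N)$. Take $M$ as in the proposition and set $\gamma:=\sqrt{d/M}\le\sqrt\rho$.

With $i$ uniform on $\{0,\dots,q-1\}$, let $\nu^+$ and $\nu^-$ be the laws of

$$B\cos^2(\pi i/q)\qquad\text{and}\qquad B\cos^2\big(\pi(i+\tfrac12)/q\big).$$

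The average of a trigonometric polynomial of degree less than $q$ over $q$ equally spaced points is its constant term. Hence $\nu^+$ and $\nu^-$ have the same moments of all orders less than $q$. Also, $\nu^+$ has an atom of mass $1/q$ at $B$, while $\nu^-$ is supported in $[0,B(1-q^{-2})]=[0,B-C_3]$.

Let $G^\pm$ be $G_0$ plus $J$ independent spikes $\sqrt{a_j}\,s_jv_j^\top$ of the form (7), with independent strengths $\beta_j\sim\nu^\pm$.

**Indistinguishability.** Change the law of one strength at a time. Condition on the other spikes and on the randomness of the algorithm. The other spikes are then a known shift, so Proposition 5.3 applies.

By Cauchy's estimates, $h$ differs on $[0,B]$ from its Taylor polynomial of degree $q-1$ by at most $4\cdot2^{-q}\le4N^{-2}$. That polynomial has the same integral under $\nu^+$ and $\nu^-$. Each change therefore alters the acceptance probability by $O(N^{-2})$. All $J\le\sqrt N$ changes together alter it by $O(1/N)$.

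**Separation.** Given the $\beta_j$ and $v_j$, the rows of $G^\pm$ are independent Gaussian vectors with covariance

$$\Gamma=I+\gamma\,U\operatorname{diag}(\beta_j)U^\top,\qquad U:=[v_1,\dots,v_J]/\sqrt d.$$

By (13) and the Gaussian tail bound, the following hold with probability tending to one as $N\to\infty$:

$$\|U^\top U-I\|\lesssim1/B,\qquad\|\Gamma\|\le2,\qquad\|G^\top G/M-\Gamma\|\lesssim\gamma,\qquad\max_i\|g_i\|^2\le4d.$$

Write $\beta_{(j)}$ for the strengths in decreasing order. By Weyl's inequality, for $j\le J$,

$$\big|\lambda_j(G^\top G/M)-1-\gamma\beta_{(j)}\big|\le C_4\gamma,$$

where $C_4$ does not depend on $C_3$. Choose $C_3\ge2C_4+3$. Under $\nu^+$, at least $r$ strengths equal $B$, except with probability $e^{-r/4}$. Thus $\lambda_r(G^\top G/M)\ge1+\gamma(B-C_4)$ under $\nu^+$, whereas $\lambda_1(G^\top G/M)\le1+\gamma(B-C_4-3)$ under $\nu^-$.

The trace of $G^\top G/M$ has the same mean under both laws. Its variance is

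$$\operatorname{Var}(\operatorname{tr}\Gamma)+\tfrac2M\mathbb E\|\Gamma\|_F^2\lesssim JB^2\gamma^2+\gamma^2\lesssim d\gamma^2=o(r^2\gamma^2).$$

So the trace is within $r\gamma/8$ of this common mean with probability tending to one.

Finally, apply Lemma 5.2 to $LG^\pm/(4\sqrt d)$, with $\iota$ small enough. This multiplies the spectra by $L^2/(32d)$. The theorem follows with

$$\eta:=\frac{\gamma L^2}{32d}=\frac{L^2}{32\sqrt{Md}}\asymp L^2\sqrt{\rho/N}.\qquad∎$$

### 5.3. Proof of Proposition 5.3

The hypotheses give $d\le M\le N$ and $N/\rho\le Md\le2N/\rho$. By Gram–Schmidt, we may assume that there are exactly $N$ probes $(i_t,w_t)$ and that the vectors used on any one row are orthonormal. The matrices $Q_t:=e_{i_t}w_t^\top$ are then orthonormal, and $Q_t$ is determined by the earlier answers.

All probabilities below refer to $G=G_0$. Under this law, the answers $\xi_t=\langle G_0,Q_t\rangle$ are independent standard Gaussians.

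**Step 1: Complexification.** Let $\xi'_1,\dots,\xi'_N$ be further independent standard Gaussians, which the algorithm does not see. Write $\mathbb E'$ and $\mathbb P'$ for expectation and probability over them. Define

$$\zeta_t:=\xi_t+\mathrm i\xi'_t,\qquad Y_t:=\sum_{j\le t}\zeta_jQ_j,\qquad W_t:=Y_t^\top Y_t,$$

and put $Y:=Y_N$ and $W:=W_N$. Given $s$ and $v$, the likelihood ratio of the answers under (7) is

$$\prod_t\exp\Big(\sqrt a\,\xi_t\,s^\top Q_tv-\tfrac a2(s^\top Q_tv)^2\Big)=\mathbb E'\exp(\sqrt a\,s^\top Yv).$$

Averaging over $s$ and then over $v$ gives the likelihood ratio

$$\mathcal L_\beta=\mathbb E_v\,\mathbb E'\exp\big(\tfrac a2v^\top Wv\big).\tag{8}$$

The inner expectation in (8) is positive.

For complex $\beta$ and $|a|\,\|Y^\top Y\|<1$, define

$$D_\beta(Y):=\mathbb E_v\exp\big(\tfrac a2v^\top Y^\top Yv\big)=\det(I-aY^\top Y)^{-1/2},$$

where the branch is given by the power series of $\operatorname{tr}\log$. This function is holomorphic in $(\beta,Y)$, and its gradient in $Y$ is $aD_\beta Y(I-aY^\top Y)^{-1}$. Hence

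$$\|\nabla D_\beta(Y)\|_F\le2|a|\,\|Y\|_F\,|D_\beta(Y)|\qquad\text{if }|a|\,\|Y^\top Y\|\le\tfrac12.\tag{9}$$

The next lemma, proved in Appendix D, shows that adaptivity cannot make $W_t$ large. It relies on the fact that each probe touches only one row.

**Lemma 5.4.** *Let $b:=7\sqrt\ell$ and $\omega:=C\ell^2\sqrt N$. Except with probability $O(N^{-20})$,*

$$\max_t|\zeta_t|\le b,\qquad\max_t\|W_t\|\le\omega,\qquad\|Y\|\le C\sqrt M.$$

For $|\beta|\le2B$, the choice of $\rho$ gives

$$|a|^2N\le4B^2\rho,\qquad|a|\,\omega\lesssim\sqrt{c_0}/B^2.\tag{10}$$

**Step 2: The determinant is bounded in mean square.** Put $\tilde\zeta_t:=\zeta_t\mathbf 1\{|\zeta_t|\le b\}$ and $\tilde Y_t:=\sum_{j\le t}\tilde\zeta_jQ_j$. Let $t_*$ be the first time at which $\|\tilde Y_t^\top\tilde Y_t\|>\omega$, or $N$ if there is none. This time does not depend on $\beta$. Define $\mathcal D_\beta:=D_\beta(\tilde Y_{t_*})$ for $|\beta|\le2B$.

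A step of modulus at most $b$ changes $\tilde Y^\top\tilde Y$ by at most $3b^2\sqrt d\le\omega$ in norm. So for $t\le t_*$, the function

$$\varphi(\zeta):=D_\beta(\tilde Y_{t-1}+\zeta Q_t)$$

is holomorphic on $|\zeta|\le b$, and (9) applies there. The law of $\tilde\zeta_t$ is rotation invariant and independent of the past. By the mean value property, both $D_\beta(\tilde Y_{t\wedge t_*})$ and $\nabla D_\beta(\tilde Y_{t\wedge t_*})$ are bounded martingales. In particular, $\mathbb E\mathcal D_\beta=1$.

Expand $\varphi(\zeta)=\sum_j\varphi_j\zeta^j$. Conditionally on the past,

$$\mathbb E|\varphi(\tilde\zeta_t)-\varphi(0)|^2=\sum_{j\ge1}|\varphi_j|^2\,\mathbb E|\tilde\zeta_t|^{2j}\le b^2\,\mathbb E|\varphi'(\tilde\zeta_t)|^2.$$

Summing over $t$, we obtain

$$\begin{aligned}
\mathbb E|\mathcal D_\beta|^2-1&\le b^2\sum_t\mathbb E\,\mathbf 1\{t\le t_*\}\,|\langle\nabla D_\beta(\tilde Y_t),Q_t\rangle|^2\\
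&\le b^2\,\mathbb E\sum_t|\langle\nabla D_\beta(\tilde Y_{t_*}),Q_t\rangle|^2&&\text{(martingale property and Jensen)}\\
&\le b^2\,\mathbb E\|\nabla D_\beta(\tilde Y_{t_*})\|_F^2&&\text{(the }Q_t\text{ are orthonormal)}\\
&\le4b^4|a|^2N\;\mathbb E|\mathcal D_\beta|^2&&\text{(by (9)).}
\end{aligned}$$

By (10), the factor $4b^4|a|^2N$ is at most $1/2$ when $c_0$ is small. Therefore $\mathbb E|\mathcal D_\beta|^2\le2$ on the whole disc $|\beta|\le2B$.

**Step 3: Comparison with the likelihood.** The two expectations in (8) cannot simply be exchanged, because the double integral need not converge absolutely. The following lemma, proved in Appendix E, justifies the exchange up to a small error.

**Lemma 5.5.** *For every $\beta\in[0,B]$, we have $\mathbb E|\mathcal L_\beta-\mathbb E'\mathcal D_\beta|\lesssim N^{-2}$.*

Let $\chi(\xi)\in\{0,1\}$ indicate acceptance, so that $p(\beta)=\mathbb E[\chi\mathcal L_\beta]$. By Step 2 and Lemma 5.5, the function $h(\beta):=\mathbb E[\chi\mathcal D_\beta]$ has the required properties. ∎

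### 5.4. Proof of Theorem 3.3

By scaling, assume that $L=1$.

**Upper bounds.** Let $\eta:=C\ell^{5/2}/\sqrt N$. If $\eta>1/2$, the zero estimate suffices. Otherwise, consider the levels $\alpha_i:=2^{i-1}\eta\le1$ for $i\ge0$. At level $\alpha_i$, run Algorithm 1 with $\delta_i:=\eta/(8\alpha_i)$ and $d:=1/\alpha_i$. Each run costs $O(\eta^{-2}\ell^3)$ evaluations. Repeat each run $O(\ell)$ times and let $\hat\lambda_j^{(i)}$ be the median estimate of the $j$th eigenvalue.

The total cost is at most $N/2$. With probability at least $0.9$, the guarantee of Theorem 3.1 holds for the medians at all levels. Let $\hat\lambda_j$ be the least $s\ge0$ such that

$$|\hat\lambda_j^{(i)}-\max(s,\alpha_i)|\le\delta_i\max(s,\alpha_i)\qquad\text{for all }i,$$

or zero if there is none. Since $s=\lambda_j$ qualifies, $0\le\hat\lambda_j\le\lambda_j$.

If $\lambda_j>\eta$, choose $i$ with $2\alpha_i\le\lambda_j<4\alpha_i$. Then

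$$\max(\hat\lambda_j,\alpha_i)\ge\frac{1-\delta_i}{1+\delta_i}\lambda_j>\max(\alpha_i,\lambda_j-\eta).$$

Thus $\|\hat\lambda-\lambda\|_\infty\le\eta$. Also $\|\hat\lambda-\lambda\|_1\le\min(n\eta,\operatorname{tr}\Sigma_\mu)\le k\eta$. A vector with these two bounds is a convex combination of signed permutations of $\eta\mathbf 1_k$. Hence $\|\hat\lambda-\lambda\|_\bullet\le\eta\|\mathbf 1_k\|_\bullet$.

Spend the remaining evaluations on averaging $\partial(x,u)^2$ over independent sites. Since $\mathbb E\langle\nabla f(x),u\rangle^4\le3$, for small $\epsilon$ this estimates $\operatorname{tr}\Sigma_\mu$ to within $O(N^{-1/2})$ with probability at least $0.9$. Subtracting $\hat\lambda_1+\dots+\hat\lambda_r$ estimates $T_r$ to within $O(r\eta)$.

**Lower bounds.** Let $N\ge C$ and $\ell^{12}\le r\le k/\ell^6$, and let $\eta$ now be the gap in Theorem 3.2. Any two spectra described in parts 1 and 2 of that theorem differ by at least $\eta$ in each of their first $r$ entries. They are therefore at distance at least $\eta\|\mathbf 1_r\|_\bullet$. Their tails $T_r$ differ by at least $r\eta/2$.

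An estimator whose error is below half of either separation with probability $2/3$ would identify $f^\pm$ with probability at least $0.6$. This contradicts part 3. We obtain the tail bound for $r\ge\ell^{12}$. For the norm bound when $k\ge2\ell^{18}$, take $r=\lfloor k/\ell^6\rfloor$ and use $\|\mathbf 1_r\|_\bullet\ge(r/k)\|\mathbf 1_k\|_\bullet$.

The remaining cases, including bounded $N$, follow from coin tossing. Let the rows of $G$ cycle through $\frac12e_1,\dots,\frac12e_d$. Multiply each row by an independent Bernoulli variable with mean $p$, where $p$ is either $1/2$ or $1/2+c/\sqrt N$. Then $N$ probes reveal at most $N$ coins, and so do $N$ gradients of $f_G$. For small $c$, the two cases cannot be distinguished with advantage $0.1$.

For large $M$, Lemma 5.2 makes $\Sigma_\mu$ arbitrarily close to $pI_d/(8d)$. Taking $d=1$ gives $\mathcal R_N(\bullet)\gtrsim\|\mathbf 1_k\|_\bullet/(k\sqrt N)$. Taking $d=r+1$ gives $\mathcal R_N(T_r)\gtrsim1/(r\sqrt N)$. These bounds cover $k<2\ell^{18}$ and $r<\ell^{12}$, respectively. ∎

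## Appendix A. Toolbox

**Independent sums.** Let $X_i$ be independent real symmetric random matrices whose ranges almost surely span a space of dimension at most $m$. Symmetrization, followed by the matrix Khintchine inequality [24] on that span, gives

$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|^2\lesssim\log(2m)\,\mathbb E\Big\|\sum_iX_i^2\Big\|.\tag{11}$$

For i.i.d. vectors $y_1,\dots,y_m$ with second-moment matrix $\Gamma$, put

$$\mathcal E^2:=\mathbb E\Big\|\frac1m\sum_iy_iy_i^\top-\Gamma\Big\|^2,\qquad\varrho:=\frac{\log(2m)}m\Big(\mathbb E\max_i\|y_i\|^4\Big)^{1/2}.$$

By (11) and Cauchy–Schwarz, $\mathcal E^2\lesssim\varrho(\mathcal E+\|\Gamma\|)$. This gives Rudelson's inequality [18]:

$$\mathcal E\lesssim\sqrt{\varrho\|\Gamma\|}+\varrho.\tag{12}$$

**Matrix Freedman inequality** [23]. Let $X_t$ be complex $d\times d$ martingale differences with $\|X_t\|\le\beta_0$. Consider the event that $\sum_t\mathbb E_{t-1}X_tX_t^\dagger$ and $\sum_t\mathbb E_{t-1}X_t^\dagger X_t$ both have norm at most $\sigma^2$, while some partial sum of the $X_t$ has norm at least $u$. Its probability is at most $2d\exp\big(-u^2/(2\sigma^2+2\beta_0u/3)\big)$.

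**Nets and Gaussian bounds** [25].

- The unit sphere of $\mathbb R^j$ has a $1/4$-net of size at most $9^j$. The norm of a real matrix is at most twice the maximum of its bilinear form over two such nets.
- The uniform law on the sphere of radius $\sqrt n$ in $\mathbb R^n$ is $O(1)$-subgaussian.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $u$ with probability at most $e^{-u^2/2}$.
- A standard Gaussian $i\times j$ matrix $X$ with $i\ge j$ satisfies
$$\|X^\top X/i-I\|\lesssim\sqrt{j/i}\qquad\text{except with probability }2e^{-j}.\tag{13}$$

## Appendix B. Proof of Lemma 5.1

Let $P$ project onto the eigenvectors of $\Sigma_\mu$ with $\lambda_j>\tau^2$. Let $\Psi$ be the row of the corresponding functions $\phi_j,\psi_j$. By (3) and (5), $K=\Psi D\Psi^\top+E$, where $D$ is a symmetric matrix and $E$ differs by at most $\tau$ from

$$\langle\bar g(x),u'\rangle+\langle\bar g(x'),u\rangle,\qquad\bar g:=(I-P)\nabla f.$$

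The definition of $d_{\tau^2}$ gives $\sum_{\lambda_j>\tau^2}\phi_j^2\le2\bar d$ and $\|\bar g\|^2\le2\tau^2\bar d$. Taking expectations in the first bound gives $\operatorname{rank}P\le2\bar d$.

**Bounds for one batch.** Since $u$ is subgaussian, $(\mathbb E\max_{i\le m}\|Pu_i\|^4)^{1/2}\lesssim\bar d+\log(2m)$. So (12) and the lower bound on $m$ give

$$\mathbb E\|\Psi_Z^\top\Psi_Z-I\|^2\le10^{-4}.$$

Let $\bar G$ have rows $\bar g(x_1),\dots,\bar g(x_m)$. Since $\|\mathbb E\bar g\bar g^\top\|\le\tau^2$, inequality (12) gives $\mathbb E\|\bar G\|^4\lesssim m^2\tau^4$. Let the rows of $U$ be the directions of the same batch or of an independent one. In either case $U$ is independent of $\bar G$. Given $\bar G$, the bilinear form of $\bar GU^\top$ at two fixed unit vectors is $O(\|\bar G\|)$-subgaussian. A net argument gives $\mathbb E_U\|\bar GU^\top\|^4\lesssim m^2\|\bar G\|^4$. Hence

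$$\mathbb E\|E_{ZZ'}\|^4+\mathbb E\|E_{ZZ}\|^4\lesssim\tau^4.$$

By Markov's inequality, with probability at least $0.95$ the batch $A$ satisfies

$$\|\Psi_A^\top\Psi_A-I\|\le0.1,\qquad\|E_{AA}\|\le C'\tau,\qquad\mathbb E_Z\|E_{ZA}\|^4\le(C'\tau)^4$$

for a universal $C'\ge1$. Fix such an $A$ and put $C_1:=10C'$.

**The remainder.** Let $\Psi_A^+$ be the pseudoinverse of $\Psi_A$. Put $\Xi:=\Psi\Psi_A^+$ and $\Upsilon:=E_{\cdot A}-\Xi E_{AA}$. Then $\mathbb E\|\Xi_Z\|^4\lesssim1$ and $\mathbb E\|\Upsilon_Z\|^4\lesssim\tau^4$. Since $\Psi_A^+\Psi_A=I$,

$$K_{\cdot A}=\Xi K_{AA}+\Upsilon,\qquad\Psi D\Psi^\top=\Xi(K_{AA}-E_{AA})\Xi^\top.$$

It follows that $\Phi=\Xi V+\Upsilon V\Lambda^{-1}$ and

$$R=E+\Xi(K_{AA}-V\Lambda V^\top-E_{AA})\Xi^\top-\Xi VV^\top\Upsilon^\top-\Upsilon VV^\top\Xi^\top-\Upsilon V\Lambda^{-1}V^\top\Upsilon^\top.$$

Here $\|K_{AA}-V\Lambda V^\top\|\le C_1\tau$ and $\|\Lambda^{-1}\|\le1/(C_1\tau)$. Both moment bounds of the lemma follow, using the independence of $Z$ and $Z'$.

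**The lower bound on $\Phi$.** We have

$$(I-\Psi_A\Psi_A^+)V=(I-\Psi_A\Psi_A^+)E_{AA}V\Lambda^{-1},$$

and this matrix has norm at most $0.1$. So for every unit vector $c$,

$$\|\Xi Vc\|=\|\Psi_A^+Vc\|\ge0.9/\|\Psi_A\|\ge0.85.$$

By (4), $\|\Upsilon\|\le2.1C'\tau$, so $\|\Upsilon V\Lambda^{-1}\|\le0.21$. Therefore $\|\Phi c\|\ge1/2$. ∎

## Appendix C. Proof of Lemma 5.2

Split the range of the first coordinate $x_1$ into $M$ intervals, each of $\mu$-mass $1/M$. Choose smooth functions $0\le\chi_i\le1$, compactly supported in the interiors of these intervals, with $\int\chi_i(x_1)^2d\mu$ close to $1/M$. For $h>0$, define

$$f_G(x):=h\sum_i\chi_i(x_1)\sin(\langle g_i,x\rangle/h).$$

At each point at most one $\chi_i$ is nonzero, so one probe determines the value. On the support of $\chi_i$,

$$\nabla f_G=\chi_i\cos(\langle g_i,x\rangle/h)\,g_i+h\chi_i'\sin(\langle g_i,x\rangle/h)\,e_1.$$

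If $\max_i\|g_i\|\le L/2$ and $h$ is small, then (2) holds, with $H$ depending only on $h$, $L$ and the $\chi_i$.

By the Riemann–Lebesgue lemma, for every fixed $G$,

$$\Sigma_\mu\longrightarrow\frac12\sum_i\Big(\int\chi_i^2\,d\mu\Big)g_ig_i^\top\qquad\text{as }h\to0.$$

The convergence therefore holds in probability under both laws. Choose the $\chi_i$ first and then $h$. ∎

If $\mu$ is uniform on $M$ disjoint congruent balls, one can instead take $f_G(x)=\langle g_i,x\rangle/\sqrt2$ on the $i$th ball. Then $H=0$.

## Appendix D. Proof of Lemma 5.4

The bound on $|\zeta_t|$ follows from $\mathbb P(|\zeta_t|>b)=e^{-b^2/2}$.

Let $m_i\le d$ be the number of probes of row $i$. Let $y_i^{(l)}\in\mathbb C^d$ be the contribution of the first $\min(l,m_i)$ of them to row $i$ of $Y$. Fix real unit vectors $c\in\mathbb R^M$ and $x\in\mathbb R^d$. The sum $\sum_ic_ix^\top y_i^{(l)}$ is a linear combination of the $\zeta_t$ with predictable real coefficients. The squares of these coefficients sum to at most $1$, because the probes of each row are orthonormal. So the real and imaginary parts of the sum are 1-subgaussian.

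Take a union bound over $l$, over supports $I$ of $c$, and over nets. Except with probability $O(N^{-20})$,

$$\Big\|\sum_{i\in I}y_i^{(l)}y_i^{(l)\dagger}\Big\|\lesssim d+|I|\ell\qquad\text{for all }l\le d\text{ and }I\subseteq\{1,\dots,M\}.\tag{14}$$

For the single set $I=\{1,\dots,M\}$, no union over supports is needed, and we obtain $\|Y\|^2\lesssim M$.

Let $y_t$ be row $i_t$ of the truncated matrix $\tilde Y_{t-1}$ from Section 5.3. The increments of $\tilde Y_t^\top\tilde Y_t$ are

$$X_t=\tilde\zeta_t(y_tw_t^\top+w_ty_t^\top)+\tilde\zeta_t^2\,w_tw_t^\top.$$

By rotation invariance they are martingale differences. They satisfy $\|X_t\|\le3b^2\sqrt d$ and

$$\mathbb E_{t-1}X_tX_t^\dagger\preceq4y_ty_t^\dagger+(4\|y_t\|^2+8)\,w_tw_t^\top.$$

Summed over the probes of row $i$, the last term has norm $\lesssim b^2m_i$, because those $w_t$ are orthonormal. Its sum over all $t$ therefore has norm $\lesssim b^2N$.

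For the first term, note that at most $N/l$ rows have more than $l$ probes. When no truncation occurs, (14) gives

$$\Big\|\sum_ty_ty_t^\dagger\Big\|\le\sum_{l=1}^{d}\Big\|\sum_{i:\,m_i>l}y_i^{(l)}y_i^{(l)\dagger}\Big\|\lesssim\sum_{l=1}^d\Big(d+\frac{N\ell}l\Big)\lesssim N\ell^2,$$

where we used $d^2\le N$. Since $X_t$ is symmetric, $X_t^\dagger X_t$ is the complex conjugate of $X_tX_t^\dagger$, and the same bounds hold for it. The matrix Freedman inequality with $\sigma^2\asymp N\ell^2$ and $u=\omega$ completes the proof. ∎

## Appendix E. Proof of Lemma 5.5

Fix $\beta\in[0,B]$ and drop it from the notation. Put $e(v):=\exp(\frac a2v^\top Wv)$. We use the following bound twice: for a real symmetric matrix $X$ with $\|X\|\le1/4$,

$$\mathbb E_v\exp(v^\top Xv)=\det(I-2X)^{-1/2}\le\exp(2\|X\|_*).\tag{15}$$

The constants $c_1,c_2$ below do not depend on $c_0$, which is chosen last.

**Good transcripts.** Let $\mathcal A$ be the event that the bounds of Lemma 5.4 hold and $|\mathcal D|\le N^5$. On $\mathcal A$ we have $\mathcal D=D(Y)$. Since $\mathbb E|\mathcal D|^2\le2$, we have $\mathbb P(\mathcal A^c)\lesssim N^{-10}$.

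Let $P_i$ project onto the span of the probes of row $i$, and put

$$\bar W:=\mathbb E'W=(\operatorname{Re}Y)^\top\operatorname{Re}Y-\sum_iP_i.$$

Let $\mathcal T$ be the set of transcripts $\xi$ for which $\mathbb P'(\mathcal A)\ge1/2$ and $\|\bar W\|\le2\omega$. We have $\|\bar W\|\le\omega+\mathbb E'[\|Y\|_F^2\mathbf 1\{\|W\|>\omega\}]$. By Cauchy–Schwarz and Lemma 5.4, the last term has mean $O(N^{-9})$. Hence $\mathbb P(\mathcal T^c)\lesssim N^{-9}$.

**Enlarging the good event.** Fix $\xi\in\mathcal T$. This fixes all the $Q_t$, so $\xi'\mapsto Y$ is an affine isometry into the Frobenius norm. Let $\Delta$ be the distance from $\xi'$ to the closed set of those $\xi'$ for which $\mathcal A$ holds. It is 1-Lipschitz with median zero, so $\mathbb P'(\Delta>u)\le e^{-u^2/2}$. Define

$$\mathcal B:=\{\Delta\le c_1\sqrt d/B\}.$$

On $\mathcal B$, let $Y_0$ and $W_0$ correspond to a nearest point of that set. For small $c_1$,

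$$a\|W-W_0\|_F\le a(2\|Y_0\|\Delta+\Delta^2)\le1/8.$$

The same bound holds along the segment from $Y_0$ to $Y$. By (10), on this segment $a\|W\|\le1/4$ and $2a\|Y\|_F\le2a(b\sqrt N+\sqrt d)\le1$. Integrating (9) along the segment, and applying (15) to $a\operatorname{Re}W$, we find that on $\mathcal B$,

$$|D(Y)|\le N^5e^\Delta,\qquad\mathbb E_v|e(v)|^2\le\exp(2a\omega d+\sqrt d).\tag{16}$$

**Truncating the spike.** The seminorm

$$\psi(v):=\Big(\frac1M\sum_i\|P_iv\|^4\Big)^{1/4}$$

is 1-Lipschitz, and $\mathbb E_v\psi^4\le3dN/M\le3\rho d^2$. Define

$$\mathcal V:=\{v:\psi(v)\le c_2\sqrt d/B\},\qquad c_2^4:=c_1^2/4.$$

For small $c_0$, the mean of $\psi$ is at most half of this threshold. Hence $\mathbb P_v(\mathcal V^c)\le\exp(-c_2^2d/(8B^2))$.

Given $v$, the coordinates of $(\operatorname{Im}Y)v$ are independent centered Gaussians with variances $\|P_iv\|^2$. Using $-\frac12\log(1+2x)\le-x+x^2$ for $x\ge0$, we obtain for $v\in\mathcal V$

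$$\mathbb E'|e(v)|^2=e^{a\|(\operatorname{Re}Y)v\|^2}\prod_i(1+2a\|P_iv\|^2)^{-1/2}\le\exp\Big(a\,v^\top\bar Wv+\frac{c_1^2d}{4B^2}\Big).\tag{17}$$

**Exchanging the expectations.** Put $\mathcal L^{\rm in}:=\mathbb E_v[\mathbf 1_{\mathcal V}\mathbb E'e(v)]$. By (16) and (17), Fubini's theorem applies to both $\mathbf 1_{\mathcal B}\,e$ and $\mathbf 1_{\mathcal V}\,e$. Thus

$$\mathcal L^{\rm in}-\mathbb E'[\mathbf 1_{\mathcal B}D(Y)]=\mathbb E_v\mathbb E'[e\,\mathbf 1_{\mathcal V}\mathbf 1_{\mathcal B^c}]-\mathbb E_v\mathbb E'[e\,\mathbf 1_{\mathcal V^c}\mathbf 1_{\mathcal B}].$$

By Cauchy–Schwarz and (15)–(17), the squared moduli of the two terms on the right are at most

$$\exp\Big(-\frac{c_1^2d}{4B^2}+4a\omega d\Big)\qquad\text{and}\qquad\exp\Big(-\frac{c_2^2d}{8B^2}+2a\omega d+\sqrt d\Big).$$

By (10) and $d\ge1/\rho$, we have $a\omega d+\sqrt d\lesssim\sqrt{c_0}\,d/B^2$ and $d/B^2\ge\ell^4/c_0$. For small $c_0$, both terms therefore have modulus at most $N^{-10}$.

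Now average over $\xi$. By (16) and Hölder's inequality,

$$\mathbb E[\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal B\setminus\mathcal A}|D(Y)|]\le N^5\,\mathbb P(\mathcal A^c)^{3/4}\big(\mathbb E\,\mathbf 1_{\mathcal T}e^{4\Delta}\big)^{1/4}\lesssim N^{-5/2}.$$

By Cauchy–Schwarz, $\mathbb E[|\mathcal D|\mathbf 1_{\mathcal T^c\cup\mathcal A^c}]\lesssim N^{-9/2}$. Together these estimates give

$$\mathbb E\big|\mathbf 1_{\mathcal T}\mathcal L^{\rm in}-\mathbb E'\mathcal D\big|\lesssim N^{-2}.\tag{18}$$

It remains to account for the part of the likelihood that was discarded. We have $\mathcal L\ge\mathbf 1_{\mathcal T}\mathcal L^{\rm in}$ and $\mathbb E\mathcal L=1=\mathbb E\mathcal D$. So (18) implies

$$\mathbb E\big|\mathcal L-\mathbf 1_{\mathcal T}\mathcal L^{\rm in}\big|=1-\mathbb E[\mathbf 1_{\mathcal T}\mathcal L^{\rm in}]\lesssim N^{-2}.$$

Adding this to (18) proves the lemma. ∎
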